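# How Much Interaction Can Experience Replay Save? A Threshold at Four Policy Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many episodes a learner needs if it may store and replay all its experience without limit. Returns lie in $[0,1]$, the policy has a fixed number $d$ of parameters, and the log-likelihood of an episode has a bounded Hessian. The goal is a policy whose gradient has norm at most $\varepsilon$ and whose value is at most $1/10$ below the initial one. We prove that $\varepsilon^{-2-o(1)}$ episodes, about the cost of one gradient estimate, suffice if and only if $d\le4$. The algorithm is based on truncated importance sampling. For $d\ge14$ the optimal number is $\varepsilon^{-3}$ up to logarithmic factors. The lower bounds hold for every algorithm, already for a Gaussian policy. The same construction shows that the $\varepsilon^{-3}$ lower bound for mean-square smooth stochastic gradients holds in dimension 14, up to logarithms, when exact function values are not supplied.

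## 1 Introduction

A learning controller pays for every episode of interaction, while computation is comparatively cheap. Wawrzyński and Pacut [12] proposed to exchange one for the other by replaying stored events with truncated importance weights. For regular policies they bounded the bias of such estimators, and they observed a twentyfold speedup in an experiment. Their work raises the question of how much interaction replay can save. We study it in the customary measure: the number of episodes needed to bring the norm of the policy gradient below $\varepsilon$.

Existing answers fall into three groups. Plain policy gradient uses of order $\varepsilon^{-4}$ episodes, and variance reduction lowers this to $\varepsilon^{-3}$ [13, 10]. Montenegro et al. [9] replay the whole history and reach $\varepsilon^{-2}$ up to logarithms, for a fixed number of parameters. They assume a bound on the variance of importance weights, which fails for a Gaussian policy with unrestricted mean. Finally, Arjevani et al. [3] prove a lower bound of $\varepsilon^{-3}$ for stochastic gradient oracles, in a dimension that grows polynomially with $1/\varepsilon$. Lower bounds for policy gradient are studied in [6, 10]. We know of no earlier lower bound above $\varepsilon^{-2}$ for a fixed number of parameters.

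One might therefore hope that a controller of fixed size, given enough background computation, can always be trained at about the cost of one gradient estimate. We show that for regular policies and the goal stated in the abstract, this holds with four parameters and fails with five. With fourteen, no use of stored experience improves on the exponent of variance reduction.

Our algorithm replays each batch of episodes to evaluate a whole cell of policies. It then searches over cells, with low precision at large distances. It borrows initial random sampling from Aldous [2], and the comparison of gain with distance from methods that trap a noiseless gradient flow [11, 4, 7].

Our lower bounds hide an ascending path, as in [2, 11, 1]. A plain path is not enough: it soon stands high above its surroundings, and noise no longer conceals it. We surround it with nested terraces that are themselves hard to find.

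## 2 Problem formulation

### 2.1 Regular Policies

An episode $\tau$ run with parameter $\theta\in\mathbb R^d$ has density $p(\tau)g(\tau;\theta)$. The factor $p$ describes the environment and is unknown. The factor $g$ is the product of the policy densities along the episode and is known. The return is $r(\tau)\in[0,1]$, and $J(\theta)=E_\theta r$.

We call $g$ *regular* if it is positive, twice continuously differentiable in $\theta$, and

$$\|\nabla_\theta^2\ln g(\tau;\theta)\|\le1\quad\text{for all }\tau,\theta. \tag{1}$$

This is the Hessian condition of [12], applied to an episode. A bound $M$ in place of 1 reduces to (1) by rescaling $\theta$, which replaces $\varepsilon$ by $\varepsilon/\sqrt M$.

### 2.2 The Cost of Learning with Unlimited Replay

Call $\theta$ *$\varepsilon$-satisfying* if

$$|\nabla J(\theta)|\le\varepsilon\quad\text{and}\quad J(\theta)\ge J(0)-1/10 .$$

The second condition excludes remote plateaus of poor policies, and our lower bounds for policies use it. Our algorithm achieves $J(\theta)\ge J(0)$.

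An algorithm chooses a parameter for each episode, with arbitrary memory and computation. Let $N_d(\varepsilon)$ be the least $N$ with the following property. For every regular $g$, some algorithm finds an $\varepsilon$-satisfying parameter within $N$ episodes, with probability at least $2/3$ in every environment.

We write $\Lambda=\ln(1/\varepsilon)$. The letter $C$ denotes constants that do not depend on $\varepsilon$, $g$ or the environment. They may depend on $d$ and on other fixed exponents.

**Theorem 1.** *Fix $d$ and let $\varepsilon$ be sufficiently small.*

*(a) For every $d$, $\ \varepsilon^{-2}\Lambda^{-C}\le N_d(\varepsilon)\le\varepsilon^{-3}\Lambda^C$.*

*(b) For $d\le3$, $\ N_d(\varepsilon)\le\varepsilon^{-2}\Lambda^C$. For $d=4,5$, $\ N_d(\varepsilon)\le\varepsilon^{-d/2}e^{C\sqrt\Lambda}$.*

*(c) For $d\ge5$, $\ N_d(\varepsilon)\ge\varepsilon^{-\alpha_d+o(1)}$, where*

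$$\alpha_d=3-\frac{5d-3}{d^2-1}\ge\frac{25}{12}.$$

*(d) For $d\ge14$, $\ N_d(\varepsilon)\ge\varepsilon^{-3}\Lambda^{-C}$.*

Sections 3 and 4 prove the upper bounds, and Section 5 the lower bounds.

## 3 Importance Sampling Estimation

This section collects standard facts. Truncation is analyzed in [12, 8], and samples are reweighted within a ball in [5, 9]. Fix $\theta_0$ and put $w_\theta=g(\tau;\theta)/g(\tau;\theta_0)$.

**Proposition 1.** *For regular $g$ we have $|\nabla J|\le1$ and $\|\nabla^2J\|\le2$. Moreover $J(\theta)=E_{\theta_0}[rw_\theta]$ and $\nabla J(\theta)=E_{\theta_0}[r\nabla w_\theta]$. Both integrands have second moment at most $C$ when $|\theta-\theta_0|\le\sqrt d+2$.*

*Proof.* Let $\psi=\nabla\ln g(\tau;\theta_0)$ and $v=\theta-\theta_0$. By (1), $|\ln w_\theta-\psi\cdot v|\le|v|^2/2$. Since $E_{\theta_0}w_\theta=1$,

$$E_{\theta_0}e^{\psi\cdot v}\le e^{|v|^2/2}\quad\text{for all }v .$$

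In particular $E_{\theta_0}\psi\psi^\top\preceq I$. For bounded $v$, the function $w_\theta$ and its first two derivatives are dominated by $Ce^{C|\psi|}$, whose second moment is at most $C$. We may therefore differentiate under the integral. At $\theta_0$ this gives $\nabla J=E[r\psi]$ and $\nabla^2J=E[r(\psi\psi^\top+\nabla^2\ln g)]$, and the bounds follow. ∎

**Proposition 2.** *Let $0<h\le1$ and $0<\delta\le1/2$. From $Ch^{-2}\ln(1/(h\delta))$ episodes run at $\theta_0$ one can estimate $J$ and $\nabla J$ within $h$ on the whole ball $|\theta-\theta_0|\le\sqrt d+2$, with probability at least $1-\delta$.*

*Proof.* Let $X$ be $rw_\theta$ or a coordinate of $r\nabla w_\theta$, and let $V$ be the bound on $EX^2$ from Proposition 1. Put $h'=h/(2\sqrt d)$ and truncate $X$ to $[-b,b]$, where $b=2V/h'$. The bias is at most $V/b=h'/2$. By Bernstein's inequality, the mean of $n$ truncated values deviates from its expectation by more than $h'/2$ with probability at most $2e^{-nh^2/C}$.

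Take a union bound over an $h/4$-net of the ball, of size $(C/h)^d$. At other points use the nearest net point and Proposition 1. ∎

We call such a batch a *probe of precision $h$*.

## 4 Experience Replay

Divide $\mathbb R^d$ into half-open unit cubes, called *cells*. Two cells are *adjacent* if their closures meet. Choose radii and slopes

$$1=D_0<D_1<\dots<D_K=5/\varepsilon,\qquad \lambda_k=\frac\varepsilon2\Big(1-\frac k{2K}\Big),\qquad K\le\Lambda .$$

We define procedures $\mathrm{Climb}_k(\theta,\Omega)$, where $\Omega$ is a union of cells containing $\theta$. Each returns a point, which may be *flagged* as stationary.

$\mathrm{Climb}_0$ makes one probe at $\theta$, of precision $\varepsilon/8$. With no further interaction it takes steps of length $\varepsilon/4$ along the estimated gradient. It stops on leaving $\Omega$ or on reaching distance 1 from $\theta$. It also stops, and flags the point, if the estimated gradient has norm at most $7\varepsilon/8$.

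For $k\ge1$ put

$$f(z)=J(z)-J(\theta)-\lambda_k|z-\theta|,\qquad h=\varepsilon D_{k-1}/(40K).$$

A probe in a cell $Q$ and one at $\theta$, both of precision $h/4$, give a number $m(Q)$ and a point $z(Q)\in Q$ with

$$m(Q)-h\le f(z(Q))\le\sup_Qf\le m(Q)+h. \tag{2}$$

Let $\Omega_0$ consist of the cells of $\Omega$ that meet the closed ball of radius $D_k$ around $\theta$, and let $V$ be their number. Then $\mathrm{Climb}_k$ proceeds as follows.

1. Probe $\lceil\sqrt V\rceil$ cells drawn independently and uniformly from $\Omega_0$. Let $m_1$ be the largest $m(Q)$ found. Let $z_1$ be the corresponding $z(Q)$ if $m_1>h$, and $z_1=\theta$ otherwise.
2. Compute $z_2=\mathrm{Climb}_{k-1}(z_1,\Omega_0)$. Return it if it is flagged or outside $\Omega_0$.
3. Search outwards from the cell of $z_2$. Accept a probed cell if $m(Q)>m_1+2h$, and then probe its adjacent cells in $\Omega_0$, each at most once in this step. Let $\Omega_1$ be the union of the accepted cells. Let $z_3=z(Q)$ for the accepted cell with the largest $m(Q)$.
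4. Return $z_4=\mathrm{Climb}_{k-1}(z_3,\Omega_1)$.

**Proposition 3.** *If all probes are accurate, the point $\theta'$ returned by $\mathrm{Climb}_k(\theta,\Omega)$ satisfies:*

*(i) $J(\theta')-J(\theta)\ge\lambda_k|\theta'-\theta|$;*

*(ii) its cell belongs to $\Omega$ or is adjacent to a cell of $\Omega$;*

*(iii) if it is flagged then $|\nabla J(\theta')|\le\varepsilon$, and otherwise $\theta'\notin\Omega$ or $|\theta'-\theta|\ge D_k$.*

*Proof.* For $k=0$, the derivative of $J$ in the direction of each step is at least $3\varepsilon/4$. By Proposition 1, the step gains at least $\varepsilon/2$ times its length. Hence the loop ends, and (i)–(iii) follow.

Let $k\ge1$. By induction, a call of $\mathrm{Climb}_{k-1}$ leading from $z$ to $z'$ gives

$$f(z')-f(z)\ge\frac{\varepsilon}{4K}|z'-z| .$$

This is nonnegative, and it is at least $10h$ if $|z'-z|\ge D_{k-1}$.

By (2), $f(z_1)\ge\max\{0,m_1-h\}$. A point outside $\Omega_0$ satisfies the last alternative of (iii), so a return in Step 2 is correct. Otherwise $f(z_2)\ge\max\{10h,m_1+9h\}$, and the cell of $z_2$ is accepted. Then (2) gives

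$$f(z_3)\ge f(z_2)-2h\ge\max\{0,m_1+7h\},\qquad \sup_{\Omega_1}f\le f(z_3)+2h .$$

Since $f(z_4)\ge f(z_3)$ and $\Omega_1\subset\Omega$, (i) and (ii) hold.

Suppose $z_4$ is not flagged. If it were in $\Omega_1$, we would have $f(z_4)\ge f(z_3)+10h$, which is impossible. So its cell is outside $\Omega_1$ and adjacent to it. If that cell belonged to $\Omega_0$, it would have been probed and accepted, because $f(z_4)\ge m_1+7h$. Hence $z_4\notin\Omega_0$, which gives (iii). ∎

*Proof of the upper bounds in Theorem 1.* Run $\mathrm{Climb}_K(0,\mathbb R^d)$. Since $\lambda_KD_K>1$, Proposition 3 shows that the result is flagged and has value at least $J(0)$.

Order the cells of $\Omega_0$ by $\sup_Qf$. With probability at least $1-\delta$, Step 1 draws one of the top $\lceil\sqrt V\ln(1/\delta)\rceil$. By (2), every accepted cell has a larger supremum than every drawn cell. So a call at level $k$ makes at most $CD_k^{d/2}\ln(1/\delta)$ probes of its own.

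There are at most $2^{K-k}$ calls at level $k$. Take $\delta=\varepsilon^C$ and apply a union bound, aborting if the budget is exceeded. With probability at least $2/3$ the run succeeds within

$$\Lambda^C\,2^K\,\varepsilon^{-2}\Big(1+\max_{k\ge1}D_k^{d/2}/D_{k-1}^2\Big) \tag{3}$$

episodes.

For $d\le3$ take $D_k=\min\{2^{(4/3)^k},5/\varepsilon\}$ for $k\ge1$. The maximum in (3) is bounded and $K=O(\ln\Lambda)$. For $d=4,5$ take $K=\lceil\sqrt\Lambda\rceil$ and $D_k=(5/\varepsilon)^{k/K}$. The maximum is then at most $(5/\varepsilon)^{d/2-2+2/K}$. This proves (b).

For general $d$, iterate $\mathrm{Climb}_0(\cdot,\mathbb R^d)$. Each unflagged return gains at least $\varepsilon/2$, so $2/\varepsilon+1$ calls suffice. ∎

## 5 Limits of Experience Replay

In this section an episode has one step. The action is $a\sim N(\theta,I)$, which is a regular policy. The return is a Bernoulli variable with unknown mean $\mu(a)\in[1/4,3/4]$. We even let the algorithm choose $a$ directly, and we call this a *query*.

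### 5.1 Landscapes

Call a measurable $G:\mathbb R^d\to\mathbb R$ *climbable towards $x^*$* if for every $x$ with $|x-x^*|>200$ there is a vector $v$, $|v|\le5$, such that

$$G(z+\lambda v)\ge G(z)+\lambda/2\quad\text{for }|z-x|\le1,\ 0\le\lambda\le1/5. \tag{4}$$

Continuity is not required. Put $T=1/(\varepsilon\Lambda^2)$ and

$$\mu(a)=\frac12+\frac{\max\{G(a/\Lambda),-T\}}{4T}. \tag{5}$$

**Proposition 4.** *Let $G$ be climbable towards $x^*$, with $-300-2|x|\le G(x)\le T$. For small $\varepsilon$, every $\varepsilon$-satisfying $\theta$ has $|\theta/\Lambda-x^*|\le200$.*

*Proof.* We have $J(0)\ge1/2-o(1)$, so $J(\theta)\ge1/3$. For $Z\sim N(0,I)$ it follows that $\mu(\theta+Z)>1/4$ with probability at least $1/6$. Also $P(|Z|>\Lambda)\le T^{-10}$.

Suppose the conclusion fails, and take $v$ for $x=\theta/\Lambda$. When $|Z|\le\Lambda$, shifting the action by $\Lambda\lambda v$ does not decrease $\mu$. If also $\mu>1/4$, it increases $\mu$ by at least $\lambda/(8T)$. With Proposition 1,

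$$\frac{\lambda}{56T}-T^{-10}\le J(\theta+\Lambda\lambda v)-J(\theta)\le5\Lambda\lambda|\nabla J(\theta)|+25\Lambda^2\lambda^2 .$$

The choice $\lambda=T^{-2}$ gives $|\nabla J(\theta)|\ge1/(300\Lambda T)>\varepsilon$, a contradiction. ∎

This already proves the lower bound in (a). The two functions $G(x)=-|x\pm300e_1|$ have disjoint sets of satisfying parameters. Their mean returns differ by at most $150/T$, so by Pinsker's inequality $T^2/C$ queries are needed to tell them apart.

For (c) and (d), write $x=(t,u)\in\mathbb R\times\mathbb R^{d-1}$ and call $t$ *time*. A *landscape* is made of three kinds of pieces.

- The *ground* is all of $\mathbb R^d$, with height $\Gamma=-|t|-|u|-100$.
- The *ridge* is $\{t\le T,\ |u-y(t)|\le100\}$, with height $t-|u-y(t)|$. Here $y$ is a $\frac12$-Lipschitz curve, zero for $t\le0$ and constant for $t\ge T$.
- A *terrace* with start $s$, end $e$, centre $c$ and width $W\le\infty$ is $\{t\le e,\ |u-c|\le\min(t-s,W)\}$, with height $2s-t-100$.

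The *wall* of the ridge or of a terrace is the part where its inequality on $u$ is an equality. Let $G(x)$ be the largest height of a piece containing $x$, and let $x^*=(T,y(T))$. Thus the ridge ascends forwards, while each terrace ascends back towards its start. We require:

**(A1)** One terrace, the *base*, has $s=0$, $e=2T$, $c=0$, $W=\infty$. All others have $300\le s$ and $s+300\le e\le T$.

**(A2)** For every terrace, $y=c$ on $[s-100,s+300]$, and $|y-c|\le W-200$ on $[s,e]$.

**(A3)** Walls of distinct terraces are more than 4 apart. Every point within distance 4 of a terrace other than the base lies in the base.

By (A2) and the Lipschitz condition,

$$|y(t)-c|\le\min(t-s,W)-200\quad\text{for }s+200\le t\le e. \tag{6}$$

So at those times the ridge runs inside the terrace.

**Proposition 5.** *Under (A1)–(A3), $G$ is climbable towards $x^*$ and $\Gamma\le G\le T$.*

*Proof.* The bounds are immediate. Where pieces overlap, the ridge is the highest and the ground is the lowest.

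Fix $x=(t,u)$ with $|x-x^*|>200$. Let $U$ be the ball of radius 2 around $x$, which contains all points occurring in (4). Put $D=|u-y(t)|$. On $U$, the quantity $|u'-y(t')|$ differs from $D$ by at most 3. If the ridge meets $U$, then $D\le103$ and $t\le T+2$, and hence $t<T-2$.

If $U$ lies in the ridge, take $v=(1,0)$. Assume from now on that it does not. Then $D>97$ whenever $t\le T-2$.

We choose a centre $c_x$. It is $y(t)$ if the ridge meets $U$. It is the centre $c$ of a terrace if the wall of that terrace meets $U$. It is 0 if neither happens. These rules agree, and in the first two cases $|u-c_x|>97$. Indeed, by (A3) at most one terrace wall meets $U$, say at $(t',u')$.

- If $t'\le s+200$, then $y(t)=c$ and $t\le T-2$, so $|u-c|=D>97$.
- If $t'>s+200$, then (6) gives $D\ge197$, so the ridge misses $U$. Also $|u-c|\ge198$.

Let $\omega$ be the unit vector from $u$ towards $c_x$ if $|u-c_x|\ge90$, and $\omega=0$ otherwise. Take $v=(-1,4\omega)$. When $\omega\ne0$, motion along $v$ in $U$ reduces $|u'-c_x|$ at rate at least $3.9$. If the ridge meets $U$, it reduces $|u'-y(t')|$ at rate at least 3.

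Consider a piece containing $z$. Time decreases along $v$, so the piece can be left only through its wall. If that wall meets $U$, the distance to its centre falls faster than its radius, which changes at rate at most 1. So $z+\lambda v$ stays in the piece. The height of a terrace grows at rate 1, and that of the ridge at rate at least 2.

It remains to treat $z$ lying only in the ground. By (A3), no terrace other than the base meets $U$. By (6) for the base, the ridge can meet $U$ only if $t\le300$. Hence $c_x=0$. If $\omega\ne0$, then $\Gamma$ grows at rate at least $2.9$. If $\omega=0$, then $z$ is within 91 of the time axis but outside the ridge and the base. Its time therefore exceeds $2T$, and $\Gamma$ grows at rate 1. ∎

### 5.2 Learning a Landscape Piece by Piece

The next proposition shows that the costs of successive discoveries add up, provided that distant stages are hard to foresee. In our applications $\mu$ is determined by finitely many independent hidden variables, and each $\mathcal F_j$ is generated by some of them.

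**Proposition 6.** *Fix $\kappa>0$. Let $\mathcal F_1\subset\dots\subset\mathcal F_n$, and let $1/4\le\mu_1\le\dots\le\mu_n\le\mu\le3/4$ be random functions, with $\mu_j$ determined by $\mathcal F_j$. Suppose that for some $A\le1/n$,*

$$E\big[(\mu(a)-\mu_j(a))^2\mid\mathcal F_i\big]\le A\,(1+j-i)^{-1-\kappa}\quad\text{for all }a\text{ and }i\le j. \tag{7}$$

*Let an algorithm make at most $n/(A\ln^Cn)$ queries, where $C=C(\kappa)$ and $n$ is large. Let $P$ be the joint law of the hidden variables and the run. Let $P_j$ be that law when the answers are drawn from $\mu_j$ instead of $\mu$. Then every event $\mathcal E$ satisfies*

$$P(\mathcal E)\le2\sqrt{P_n(\mathcal E)}+1/10 .$$

*Proof.* An *$i$-learner* is an algorithm that is told $\mathcal F_i$ and makes finitely many queries $a_1,a_2,\dots$ Put $\Delta_j=(\mu-\mu_j)^2$ and $\bar\Delta_j=E[\Delta_j\mid\mathcal F_j]$. For $0<\eta\le1/100$ define

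$$\rho_j=\min\Big\{m:\sum_{l\le m}\Delta_j(a_l)>\eta\Big\},\qquad \sigma_j=\min\Big\{m:\sum_{l\le m}\bar\Delta_j(a_l)>\eta^2\Big\},$$

and $\nu_j=\min(\rho_j,\sigma_j)$, with $\min\emptyset=\infty$. Note that $\rho_j$ is nondecreasing in $j$.

*Change of measure.* Consider an $i$-learner and $j\ge i$. Let $P'$ use $\mu_j$ before query $\nu_j$ and $\mu$ from then on. An answer before $\nu_j$ multiplies the conditional second moment of $dP/dP'$ by at most $\exp(16\Delta_j(a_m)/3)$. Hence $dP/dP'$ has variance at most $e^{16\eta/3}-1\le6\eta$ under $P'$. By the Cauchy–Schwarz inequality, $P(\mathcal E)\le P'(\mathcal E)+\sqrt{6\eta P'(\mathcal E)}$.

In particular, if $\mathcal E$ is determined by the hidden variables and the run before the answer to query $\nu_j$, then

$$P(\mathcal E)\le2\sqrt{P_j(\mathcal E)}. \tag{8}$$

Under $P_j$ the run is independent of the hidden variables given $\mathcal F_j$. So $\sum_{m<\sigma_j}\Delta_j(a_m)$ has mean at most $\eta^2$. By Markov's inequality and (8),

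$$P_j(\rho_j<\sigma_j)\le\eta,\qquad P(\rho_j<\sigma_j)\le2\sqrt\eta. \tag{9}$$

Let $P''$ switch from $\mu_j$ to $\mu$ at query $\sigma_j$. By (9) it is within $\eta$ of $P'$ in total variation, so every event satisfies

$$P(\mathcal E)\le P''(\mathcal E)+3\sqrt\eta. \tag{10}$$

Under $P''$, the queries from $\sigma_j$ onwards are those of a $j$-learner, which can simulate the earlier part by itself.

*Induction over scales.* Let $\mathcal S(\ell,N,\phi)$ be the statement that for all $i\le n-\ell$ and all $i$-learners,

$$P\Big(\sum_{m\le N}\bar\Delta_{i+\ell}(a_m)>\eta^2/2\Big)\le\phi .$$

Suppose $\ell\ge\eta^{-2/\kappa}$ and $N\le\ell\eta^2/(2A)$, and let $q$ be even with $4\le q\le\ell^{\kappa/6}$. We claim that

$$\mathcal S(\ell,N,\phi)\ \Longrightarrow\ \mathcal S\big((q+1)\ell,\ qN/2,\ 2\phi+16\sqrt\eta\big). \tag{11}$$

Put $N'=qN/2$ and extend the learner arbitrarily to $N'+N$ queries. Write $[s]$ for the index $i+s\ell$. For $0\le s\le q$ let

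$$\mathcal E_s=\Big\{\sum_{m\le\min(\nu_{[s]},N')}\bar\Delta_{[s+1]}(a_m)>\eta^2/2\Big\}.$$

By (7) and Markov's inequality, $P_{[s]}(\mathcal E_s)\le2N'A\ell^{-1-\kappa}/\eta^2\le q\ell^{-\kappa}/2$. By (8), the union of these events has probability at most $2q^{3/2}\ell^{-\kappa/2}\le2\sqrt\eta$. Outside it, the sequence $\min(\nu_{[s]},N'+1)$ is nondecreasing.

Call $s<q$ *bad* if one of the following holds:

- $\rho_{[s]}<\sigma_{[s]}$ or $\rho_{[s+1]}<\sigma_{[s+1]}$;
- $\sigma_{[s]}\le N'$, and the sum of $\bar\Delta_{[s+1]}$ over the $N$ queries starting at $\sigma_{[s]}$ exceeds $\eta^2/2$.

By (9), (10) and the hypothesis, $s$ is bad with probability at most $\phi+7\sqrt\eta$. So at least $q/2$ indices are not bad, except with probability $2\phi+14\sqrt\eta$.

If $s$ is not bad, $\mathcal E_s$ fails and $\nu_{[s]}\le N'$, then $\nu_{[s+1]}\ge\nu_{[s]}+N$. Outside all the exceptional events we therefore have $\nu_{[q]}>N'$. Failure of $\mathcal E_q$ then bounds the required sum by $\eta^2/2$. This proves (11).

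*Conclusion.* Since $\bar\Delta_j\le A$, the statement $\mathcal S(\ell_0,N_0,0)$ holds for $\ell_0=\lceil\eta^{-2/\kappa}\rceil$ and $N_0=\lfloor\eta^2/(2A)\rfloor$. Apply (11) repeatedly, each time with the largest admissible $q$ such that $(q+1)\ell<n$. The condition on $N$ is preserved.

Every application except possibly the last multiplies $\ln\ell$ by at least $1+\kappa/12$. So there are $K\le c_\kappa\ln\ln n$ applications, where $c_\kappa$ depends only on $\kappa$. At the end,

$$\ell\ge n/5,\qquad N\ge3^{-K}N_0\,\ell/\ell_0,\qquad \phi\le16\cdot2^K\sqrt\eta .$$

Choose $\eta=(\ln n)^{-2c_\kappa-2}$. Then $N\ge n/(A\ln^Cn)$ and $\phi=o(1)$.

Any algorithm is an $(n-\ell)$-learner, so $P(\nu_n\le N)\le\phi+2\sqrt\eta\le1/10$. Finally apply (8) to $\mathcal E\cap\{\nu_n>N\}$. ∎

### 5.3 Two Random Landscapes

In both constructions we specify times $t_1<\dots<t_n$. Let $G_j$ be built from the ground, the terraces starting by time $t_j$, and the part of the ridge up to $t_j$. The remaining terraces and the rest of the ridge are called *new*. Define $\mu_j$ from $G_j$ by (5), so that $0\le\mu-\mu_j\le(G-G_j)/(4T)$.

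We have $G(x)>G_j(x)$ only if $x$ lies in a new piece. If $x=(t,u)$ also lies in a terrace with start $s\le t_j$, then $G(x)\le t$ gives

$$G(x)-G_j(x)\le2(t-s)+100. \tag{12}$$

It suffices to verify

$$E\big[(G(x)-G_j(x))^2\mid\mathcal F_i\big]\le C(1+j-i)^{-1-\kappa}\quad\text{for all }x\text{ and }i\le j, \tag{13}$$

$$\sup_xP\big(|x-x^*|\le200\mid\mathcal F_n\big)=o(1). \tag{14}$$

Indeed, (13) gives (7) with $A=C/T^2$. By Propositions 4 and 5 and by (14), an algorithm succeeds with probability $o(1)$ under $P_n$. Proposition 6 then gives

$$N_d(\varepsilon)\ge nT^2\Lambda^{-C}. \tag{15}$$

We repeatedly use the following fact. If a vector is uniform in a ball of radius $L$ in $\mathbb R^{d-1}$, it falls in a given ball of radius $b$ with probability at most $(b/L)^{d-1}$. This remains true after adding an independent vector.

*Proof of Theorem 1(c).* Fix $\beta$ with $(5d-3)/(d^2-1)<\beta<1$, which is possible for $d\ge5$. Put

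$$L=T^\beta,\qquad S=T^{2/(d-1)}\le L,\qquad n=\lfloor T/(10L)\rfloor .$$

Besides the base there are $n$ terraces, of infinite width. Terrace $j$ has start $s_j$ uniform in $[8jL,8jL+L]$, end $s_j+S$, and centre $c_j$ uniform in the ball of radius $L$. Let $\xi_j$ be uniform in the ball of radius $1/2$. All these variables are independent. Put $t_j=s_j+300$.

The curve $y$ is zero up to time $L$ and equals $c_j$ on $[s_j-100,t_j]$. It equals $c_j+(t-t_j)\xi_j$ on $[t_j,s_j+L]$. It is linear in the remaining gaps and constant after $s_n+L$. Across a gap it moves at most $2.5L$ in time at least $5L$. The terraces are at least $6L$ apart in time and lie in $\{t\ge8L,\ |u|\le2L\}$. So (A1)–(A3) hold.

Let $\mathcal F_j$ be generated by $s_i,c_i$ for $i\le j$ and by $\xi_i$ for $i<j$. The unknown $\xi_n$ gives (14).

By (12) for the base, $G-G_j\le3T$. Given $\mathcal F_j$, a point $x=(t,u)$ lies in a new terrace with probability at most $(S/L)^d$. For the ridge, condition also on all the starts, and distinguish three ranges.

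- For $t_j<t\le s_j+S$, the ridge contains $x$ with probability at most $C(1+t-t_j)^{1-d}$. It runs inside terrace $j$, so $G-G_j\le2(t-t_j)+700$ there. The contribution to (13) is at most $C$.
- For $s_j+S<t\le s_j+L$, the contribution is at most $CT^2S^{1-d}=C$.
- For $t>s_j+L$, the value $y(t)$ includes with weight at least $1/2$ either some $c_l$ with $l>j$, or some $(L-300)\xi_l$ with $l\ge j$. The probability is at most $CL^{1-d}\le C(S/L)^d$.

Given only $\mathcal F_i$ with $i<j$, the centre $c_j$ is unknown too, so the last probability bound holds for all $t>t_j$. Thus the left side of (13) is at most $CT^2(S/L)^d$ when $i<j$, and at most that plus $C$ when $i=j$.

The choice of $\beta$ gives $2+2d/(d-1)-\beta d<-(1-\beta)$. Hence $T^2(S/L)^d\le n^{-1-\kappa}$ for some fixed $\kappa>0$, and (13) follows. By (15), $N_d(\varepsilon)\ge\varepsilon^{-(3-\beta)}\Lambda^{-C}$ for every admissible $\beta$. ∎

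In that landscape most of the ridge lies between terraces, where it is cheap to follow. To remove this loss we make the terraces long and thin, and nest them.

*Proof of Theorem 1(d).* Put $L_k=T^{2^{k-K}}$ for $-1\le k\le K$, with $K$ chosen so that $10^6\le L_0<10^{12}$. Thus $L_{k-1}=\sqrt{L_k}$ and $K=O(\ln\ln T)$.

The base has level $K$. A terrace of level $k<K$ has length $e-s=L_k$ and width $3L_{k-1}$. A terrace of level $k\ge1$, with start $s$ and centre $c$, has $\lfloor L_k/(20L_{k-1})\rfloor$ *children* of level $k-1$. Its $l$-th child starts at $s+10lL_{k-1}$. The centre of a child is $c$ plus an independent *offset*, uniform in the ball of radius $L_{k-1}$.

For each terrace of level $k<K$, with start $s$, the curve $y$ moves linearly to the centre of that terrace during $[s-8L_k,\,s-L_k]$. These intervals are disjoint, and elsewhere $y$ is constant.

During a terrace of level $k\ge1$, the curve and all the children stay within $1.1L_{k-1}$ of its centre. Consequently the speed of $y$ is at most $2.1/7$. Children occur only where the radius of their parent is at least $3L_{k-1}$, and they are $9L_{k-1}$ apart in time. So (A1)–(A3) hold.

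Call a terrace of level 0 *good* if neither it nor any ancestor below the base is the last child of its parent. The number of good terraces is

$$n\ge T/(40^KL_0)\ge T\Lambda^{-C}.$$

Number them in order of time, and let $t_j$ be the start of the $j$-th plus 300. Let $\mathcal F_j$ be generated by the offsets of all terraces starting by $t_j$. The offset of the last child of the base is independent of $\mathcal F_n$, which gives (14).

Let $B_0\subset\dots\subset B_K$ be the $j$-th good terrace and its ancestors. Only points $x=(t,u)$ with $t_j<t\le T$ matter in (13). Let $k$ be the least level such that $B_k$ ends no earlier than $t$. If $x$ lies in a new piece, it lies in $B_k$, so $G(x)-G_j(x)\le3L_k$ by (12). We claim that

$$P(x\text{ lies in a new piece}\mid\mathcal F_j)\le CL_k^{-(d-1)/4}. \tag{16}$$

For $k\le1$ this is trivial, since $L_1$ is bounded. For $k\ge2$ there are two cases.

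- Time $t$ belongs to a child of $B_k$ later than $B_{k-1}$. Then $u$ must be within $3L_{k-2}$ of the centre of that child. This has probability at most $(3L_{k-2}/L_{k-1})^{d-1}$.
- Time $t$ belongs to no child of $B_k$. Then the only possible new piece is the ridge. The value $y(t)$ is a convex combination of the centre of the next child, if any, and the value of $y$ at the end of the preceding child $B'$. The latter includes the offset of the last child of $B'$, which is independent of $\mathcal F_j$ because $B_0$ is good. One of the two weights is at least $1/2$, so the probability is at most $(200/L_{k-2})^{d-1}$.

Since $L_{k-2}=L_k^{1/4}$, this proves (16). For $d\ge14$ we obtain

$$E\big[(G(x)-G_j(x))^2\mid\mathcal F_j\big]\le CL_k^{2-(d-1)/4}\le CL_k^{-5/4}. \tag{17}$$

This is (13) for $i=j$.

For $i<j$, let $B_h$ be the smallest ancestor that also contains the $i$-th good terrace. Then $1+j-i\le L_h$. If $k\ge h$, we average (17) given $\mathcal F_i$. If $k<h$, a nonzero difference requires $x\in B_{h-1}$, and the offset of $B_{h-1}$ is independent of $\mathcal F_i$. The left side of (13) is then at most

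$$9L_h^2\,(3L_{h-2}/L_{h-1})^{d-1}\le CL_h^{-5/4}.$$

So (13) holds with $\kappa=1/4$, and (15) gives $N_d(\varepsilon)\ge\varepsilon^{-3}\Lambda^{-C}$. ∎

### 5.4 Stochastic Gradients in Fixed Dimension

The last landscape also applies outside reinforcement learning, with no condition on the value of the output. A *gradient oracle* for $F$ returns $\hat g(x,\zeta)$, where $\zeta$ is an unseen random seed and $E\hat g(x,\zeta)=\nabla F(x)$. In each call the algorithm may ask for a fresh seed or for any earlier one. Exact values of $F$ are not supplied, since in fixed dimension they would reveal the gradient.

**Theorem 2.** *Fix $d\ge14$. There is a constant $C_0$ with the following property. Consider smooth $F$ on $\mathbb R^d$ and gradient oracles such that $\sup F-F(0)\le1$ and*

$$E|\hat g(x,\zeta)-\nabla F(x)|^2\le C_0,\qquad E|\hat g(x,\zeta)-\hat g(x',\zeta)|^2\le C_0|x-x'|^2 .$$

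*For small $\varepsilon$, any algorithm that finds $x$ with $|\nabla F(x)|\le\varepsilon$, with probability $2/3$ on every such instance, needs $\varepsilon^{-3}\Lambda^{-C}$ calls.*

*Proof.* Use the nested landscape with $T=1/(121\varepsilon)$. Let $\chi$ be a fixed smooth probability density supported in the unit ball, and put $F=\chi*G/(12T)$. Then $\sup F-F(0)\le1$. By (4), $|\nabla F(x)|\ge1/(120T)>\varepsilon$ whenever $|x-x^*|>200$.

Since $0\le G-\Gamma\le6T$, the function $\mu=1/4+(G-\Gamma)/(12T)$ has values in $[1/4,3/4]$. Define $\mu_j$ likewise. By (13), Proposition 6 applies with $A=C/T^2$.

Let the seed be a Poisson process $\{a_l\}$ of unit intensity, with independent Bernoulli marks $r_l$ of means $\mu(a_l)$. Put

$$\hat g(x,\zeta)=\sum_lr_l\nabla\chi(x-a_l)+\nabla(\chi*\Gamma)(x)/(12T).$$

This is unbiased and has variance at most $\int|\nabla\chi|^2$. The difference of its values at $x$ and $x'$ has variance at most $\int|\nabla\chi(x-a)-\nabla\chi(x'-a)|^2da\le C|x-x'|^2$. The Hessian of $F$ is bounded because $\mu$ is bounded and $\Gamma$ is Lipschitz. So both conditions hold with a constant $C_0$.

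A call at $x$ can be simulated by drawing the points of the seed in the still unexplored part of the unit ball around $x$, and querying their marks. This takes at most $C$ queries on average. So $N$ calls take at most $10CN$ queries, except with probability $1/10$. For $N\le\varepsilon^{-3}\Lambda^{-C}$, Proposition 6 and (14) bound the probability of success by $1/5+o(1)$. ∎

## 6 Conclusions

We have measured what unlimited replay can achieve in episodic problems with bounded returns and regular policies, when the goal is a nearly stationary policy not much worse than the initial one. With at most four parameters, training costs about as much as one gradient estimate. From five parameters on, it costs polynomially more in the worst case. From fourteen on, the exponent 3 is optimal. For this goal, the rate $\varepsilon^{-2}$ in dimension five or more therefore needs an assumption beyond regularity, such as the bound on importance weights in [9].

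The results are asymptotic and the constants are large, so they do not contradict speedups observed on particular plants. The exact exponent for $5\le d\le13$ remains open. For $d=5$ it lies between $25/12$ and $5/2$.
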